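# Tilting the Whole Population: A Counterexample and a Short Corrected Proof for Mean-Field Diffuser

Claude

*Autonomous unpublished manuscript*

## Abstract

The central theorem of Li, Wang and Jin (2026) bounds the welfare loss of a many-agent diffusion planner by two score-error terms, an $O(H^2/\sqrt N)$ term and an offline shift. We show that **the theorem is false as printed, so it cannot be proved at full strength**. In a two-step example satisfying its six assumptions, three terms vanish and the fourth tends to zero, yet the loss stays bounded away from zero. The cause is that each agent is guided by its own return. We then give a short proof of a corrected theorem, in which the population is tilted by its total return and the tacit hypotheses are explicit. Below an explicit temperature threshold, it yields the original four-term inequality with the original score constant. The proof needs no mean-field limit, Gronwall estimate, log-Sobolev inequality or calculus on Wasserstein space.

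## 1 Introduction

Diffusion planners learn a law of trajectories from offline data and bias their samples toward high return [9]. Mean-Field Diffuser [14] applies this idea to $N$ interacting agents, enlarging a small population of trajectories as it denoises them. Its main guarantee is the Hierarchical Approximation theorem [14, Theorem 4.2]. The argument given for it passes through a Wasserstein variational formula, Sobolev estimates, an entropy subdivision and propagation of chaos.

Any proof of such a guarantee faces three obstacles. **(C1)** Raising each agent's return in a frozen mean field can lower the welfare of the population. **(C2)** A plan chooses its future states, whereas an executed policy cannot. **(C3)** Errors measured per agent must control a function of all $N$ agents without gaining a factor that grows with $N$.

Our contributions are as follows.

1. **A counterexample** (C1). Theorem 1 refutes the printed bound for every choice of constants independent of $N$.
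2. **A corrected bound with a short proof** (C1–C3). Theorem 2 covers both planned and executed welfare, and Corollary 3 recovers the four-term inequality.
3. **A bound for the original guidance** (C1, C3). Corollary 4 keeps the printed target at the price of an additional term of order $1/\alpha$.

The proof uses one observation: relative entropy to the tilted law already bounds the welfare lost against the *untilted* law. We therefore never need the tilted law to be close to the data or to the optimum.

## 2 Problem Setup

**Mean-field MDP.** There are $N$ agents with Euclidean state and action spaces and i.i.d. initial states. Let $\bar\mu_h$ be the empirical law of their states at step $h$. Agent $i$ receives $r(s_h^i,a_h^i,\bar\mu_h)$, and the agents move independently according to $P(\cdot\mid s_h^i,a_h^i,\bar\mu_h)$. For trajectories $\tau=(s_0,a_0,\dots,s_H)\in\mathcal X$ and a discount $\gamma\in(0,1)$, put

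$$
R(\tau;\mu)=\sum_{h<H}\gamma^h r(s_h,a_h,\mu_h),\qquad
W(\tau^1,\dots,\tau^N)=\frac1N\sum_{i=1}^N R(\tau^i;\bar\mu),\qquad
\Gamma=\sum_{h<H}\gamma^h .
$$

The welfare $J(\pi)$ is the expectation of $W$ over an episode run under $\pi$. Under a common policy, agents draw their actions independently from $\pi(\cdot\mid s_h^i,\bar\mu_h)$.

**Offline Data.** Let $\pi^*$ be a best common policy and $\pi_\beta$ the common behavior policy. Their episode laws on $\mathcal X^N$ are $P^*$ and $P_\beta$, with one-agent marginals $\nu^*$ and $\nu_\beta$. The offline shift is $\epsilon_{\rm off}=\mathrm{TV}(\nu_\beta,\nu^*)$, where $\mathrm{TV}(p,q)=\sup_A|p(A)-q(A)|$.

**Planned and Executed Welfare.** A planner that outputs $N$ trajectories with joint law $\hat P$ has *planned welfare* $\hat J=\mathbb E_{\hat P}W$. Executing the first actions and replanning at every step gives a policy $\hat\pi$, with *executed welfare* $J(\hat\pi)$. The theorem in [14] is stated for the second quantity, while its proof computes with the first. We treat both.

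## 3 The Planner and Its Targets

### 3.1 Coarse-to-Fine Sampling

Trajectories are noised independently by $d\tau=f_t(\tau)\,dt+\sigma_t\,dB_t$. Let $\zeta_t$ be the density obtained by noising $\nu_\beta$ to level $t$.

The sampler lets $t$ decrease from $T$ to $t_{\min}$ through consecutive intervals $I_0,\dots,I_K$. On $I_k$ it carries $N_k=\mathfrak b^{k-K}N$ trajectories, whose joint value follows

$$
dY_t=\big[f_t(Y_t)-\sigma_t^2\,\mathbf s_\theta(t,Y_t)\big]dt+\sigma_t\,d\bar B_t. \tag{1}
$$

Between intervals, a branching step multiplies the population by $\mathfrak b$. Any inference-time guidance is included in $\mathbf s_\theta$.

Given a target vector field $g_t$, define the per-agent error along the sampler by

$$
e(t)=\frac1{N_k}\,\mathbb E\|\mathbf s_\theta(t,Y_t)-g_t(Y_t)\|^2,\qquad t\in I_k .
$$

With $C_\sigma=\frac12\int_{t_{\min}}^T\sigma_t^2\,dt$, the global error $\epsilon$ and its level-weighted version $\mathcal E$ are

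$$
\epsilon=\frac1{2C_\sigma}\int_{t_{\min}}^T\sigma_t^2e(t)\,dt,\qquad
\mathcal E=\sum_{k=0}^K\frac{\mathfrak b^{k-K}}2\int_{I_k}\sigma_t^2e(t)\,dt\ \le\ C_\sigma\epsilon . \tag{2}
$$

### 3.2 Value-weighted Targets

**The printed target.** In [14], the target for each trajectory is

$$
\nabla\log\zeta_t(\tau)+\alpha^{-1}\nabla_\tau R(\tau;\mu), \tag{3}
$$

with temperature $\alpha>0$ and the flow $\mu$ held fixed.

We instead specify a target *law* $\rho$ on joint plans. Let $q_t^k$ be the density of its first $N_k$ trajectories after noising to level $t$. The target field on $I_k$ is then $g_t=\nabla\log q_t^k$. We use two choices of $\rho$.

**The welfare tilt.** For planned welfare, take

$$
\rho\ \propto\ e^{NW/\alpha}\,\nu_\beta^{\otimes N},\qquad \alpha\in(0,\infty]. \tag{4}
$$

This law minimizes the value-weighted entropy of [14, Definition 3.2] when returns are evaluated at the empirical flow.

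**The action-value tilt.** For executed welfare, let $Q_h(x,a)$ be the expected per-capita return, discounted from step $h$, of taking joint action $a$ in joint state $x$ and following $\pi_\beta$ afterwards. Write $\pi_\beta^N(\cdot\mid x)$ for the joint behavior action law. At $(h,x)$, take any $\rho$ whose first joint action has law

$$
\rho_h(da\mid x)\ \propto\ e^{NQ_h(x,a)/\alpha}\,\pi_\beta^N(da\mid x),\qquad \alpha\in(0,\infty). \tag{5}
$$

Here $x$ is given and is not noised. In this case $\epsilon$ and $\mathcal E$ denote averages over the planner calls of an executed episode, with weight $\gamma^h/\Gamma$ on step $h$.

## 4 Theoretical Analysis

**The Printed Claim.** The assumptions of [14] are:

- **(A1)** Lipschitz drift, score network, reward and transitions;
- **(A2)** $|r|\le r_{\max}$;
- **(A3)** a log-Sobolev inequality for the target and the denoising flow;
- **(A4)** exchangeability of the particle system of [14, Definition 3.1];
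- **(A5)** a relative entropy of at most $C_{\rm r}(M/N)(1+\mathbb E\|\tau\|^4)$ between any $M\le N$ of those particles and a product law;
- **(A6)** $L_{\rm eff}H\le c_0$, where $L_{\rm eff}$ is the Lipschitz constant of the exact reverse drift.

With the global error $\epsilon$ and the level errors $\epsilon_k\ge0$ measured against (3), the claim is

$$
J(\pi^*)-J(\hat\pi)\le
\underbrace{\frac{2r_{\max}}{1-\gamma}\sqrt{\frac{C_\sigma\epsilon}{2}}}_{(a)}
+\underbrace{\frac{2r_{\max}}{1-\gamma}\sum_{k=0}^K\mathfrak b^{-k/2}\epsilon_k}_{(b)}
+\underbrace{C_6e^{c_0}\frac{r_{\max}H^2L_{\rm eff}}{\sqrt N}}_{(c)}
+\underbrace{C_7\epsilon_{\rm off}}_{(d)}. \tag{6}
$$

The statement leaves $C_6$ and $C_7$ unspecified. We require only that they be independent of $N$.

**Theorem 1 (Failure of the Printed Bound).** *Fix $\gamma\in(0,1)$, $\alpha\in(0,\infty)$, $K\ge0$ and $\mathfrak b\ge2$. There are an MDP with $H=2$, a behavior policy, a score network and a number $\delta>0$, all independent of $N$, with the following properties. Assumptions A1–A6 hold uniformly in $N$, terms (a), (b) and (d) are zero, and for every multiple $N$ of $\mathfrak b^K$,*

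$$
J(\pi^*)-J(\hat\pi)\ \ge\ \gamma\big(\delta^2-1/N\big).
$$

*The lower bound also holds for $J(\pi^*)-\hat J$. Both lower bounds persist if each plan is drawn exactly from the individually tilted law, proportional to $e^{R(\cdot;\mu)/\alpha}\nu_\beta$.*

Thus (6) fails for large $N$. The proof in [14, Appendix E.5] takes the return of the tilted law to be $J(\pi^*)$. Later, in Lemma E.1, it charges the distance between $\nu_\beta$ and its tilt to the score error. The example shows that tilting can cost welfare even when that error is zero.

**Standing assumptions for the corrected bound.**

**(B1) Reward.** We assume $|r|\le r_{\max}$ and $|r(s,a,\mu)-r(s,a,\mu')|\le L\,\mathrm{TV}(\mu,\mu')$.

Assumption A1 names no metric on measures. Our condition holds for $\mathcal W_1$-Lipschitz rewards on a bounded state space, and for Lipschitz functions of finitely many bounded statistics of $\mu$. It does not follow from $\mathcal W_2$-Lipschitz continuity.

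**(B2) Chaos of episodes.** For $(P,\nu)=(P^*,\nu^*)$ and $(P_\beta,\nu_\beta)$, we assume $\mathrm{KL}(P\|\nu^{\otimes N})\le\chi$, with $\chi$ independent of $N$.

This is A5 at $M=N$, imposed on episodes. Indeed, the product of the marginals is the closest product law, since

$$
\mathrm{KL}(P\|\mu^{\otimes N})=\mathrm{KL}(P\|\nu^{\otimes N})+N\,\mathrm{KL}(\nu\|\mu).
$$

The printed A5 concerns only the generative system, although [14, Lemma E.1] also applies chaos to the episodes of $\pi^*$.

**(B3) Ideal sampler.** The sampler starts from $q_T^0$. Each branching is a Markov kernel carrying $q_t^k$ to $q_t^{k+1}$. The final read-out is a kernel carrying $q^K_{t_{\min}}$ to $\rho$, which can be the identity when $t_{\min}=0$.

We also assume the usual regularity. The coefficient $\sigma_t$ is positive and continuous. Equation (1) and its version with score $\nabla\log q_t^k$ have continuous, locally Lipschitz drifts and do not explode. The latter version is the time reversal of the noising process [7], so it has marginals $q_t^k$.

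The analysis in [14] also treats the start, branching and read-out as exact.

**Corrected Planning Guarantee.** Set

$$
\Lambda=(2r_{\max}+L)\Gamma,\qquad
\Delta=3L\Gamma\sqrt{2\chi/N}+\Lambda\,\epsilon_{\rm off}.
$$

**Theorem 2 (Hierarchical Approximation, Corrected).** *Assume B1–B3.*

*(i) With target (4),*

$$
J(\pi^*)-\hat J\ \le\ \min\Big\{\alpha\mathcal E,\ \Lambda\sqrt{\mathcal E/2}\Big\}+\Delta .
$$

*For $\alpha=\infty$, the first entry of the minimum is omitted.*

*(ii) With target (5) at every step,*

$$
J(\pi^*)-J(\hat\pi)\ \le\ \alpha\Gamma\mathcal E+\Delta .
$$

The hierarchy enters only through the weights $\mathfrak b^{k-K}$ in (2). These discount the coarse levels, where there are few particles.

**Corollary 3 (Four-term Bound).** *Assume B1–B3 and $L_{\rm eff}>0$. Measure the score error against the corrected target, and take*

$$
C_6=\frac{3L\sqrt{2\chi}}{r_{\max}HL_{\rm eff}},\qquad C_7=\Lambda .
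$$

*Then (6) holds, even without term (b), in each of these cases:*

- *for executed welfare with target (5), if $\alpha\le r_{\max}$;*
- *for planned welfare with target (4), if $\alpha\le r_{\max}/(1-\gamma)$ or $L=0$.*

*For planned welfare it holds at every $\alpha$ if $2r_{\max}$ in (a) is replaced by $2r_{\max}+L$.*

Suppose $\chi=C_{\rm r}(1+\mathbb E\|\tau\|^4)$ with fixed $C_{\rm r}$, and the coordinates of $\tau$ have bounded fourth moments. Then $\sqrt\chi=O(H)$, so the population term is $O(LH^2/\sqrt N)$. As in [14], the constant $C_6$ absorbs the ratio $L/L_{\rm eff}$.

**Corollary 4 (Printed Target).** *Assume B1–B3 with $\rho=\nu_\beta^{\otimes N}$. Let $\epsilon$ be the error against (3), and suppose $\|\nabla_\tau R\|\le G$. Then*

$$
J(\pi^*)-\hat J\ \le\ \Lambda\sqrt{C_\sigma/2}\,\big(\sqrt\epsilon+G/\alpha\big)+\Delta .
$$

The term $G/\alpha$ cannot be deleted; see the remark ending Appendix B.4.

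## 5 Conclusion

Guidance by individual returns does not satisfy the printed welfare bound. Once the population is tilted as a whole, a bound of the same form follows from three standard entropy inequalities.

**Limitations.** (i) Theorem 2 changes the target and uses B1–B3, so it is a correction of [14, Theorem 4.2], not a proof of it. (ii) We do not show that the training loss of [14] learns the corrected scores. (iii) The noisy-copy branching implemented in [14] need not satisfy B3. If an inexact start, branching and read-out increase relative entropy by $N\kappa$ in total, our proof applies with $\mathcal E+\kappa$, but we do not estimate $\kappa$. (iv) We do not examine the equilibrium results or experiments of [14].

## Appendix A: Related Work

**Mean-field Diffusion.** The planner and the form of (6) come from [14], which builds on [17]. We know of no other proof or correction of its main theorem. Girsanov's theorem is the standard route from score error to sampling error [2], and [14] uses it too.

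**Tilting and Policy Improvement.** Lemma 5 is the Gibbs variational principle. Target (5) is the joint-action version of advantage weighting [19, 4]. Step 3 of our main proof is the performance difference argument of [10]. Its closest relative is [8], which combines that argument with a relative-entropy identity for diffusion policies. Reweighting a product of single-agent diffusion models by a joint cost appears in [20].

**Failures of Guidance.** Practical gradient guidance generally does not sample the tilted law [15, 3]. Tilting by realized return is also optimistic about random transitions [13, 18, 1], which motivates (5). Our example uses a third mechanism, the classical gap between private and social return [21]. Comparison arguments for guided Gaussian-mixture samplers appear in [22].

**Finite Populations.** Bounds of order $N^{-1/2}$ are commonly obtained by passing to the mean-field limit [5]; see [12] for entropic chaos. We compare $N$-agent laws directly through Lemma 6, which is Marton's inequality [16] in dual form. None of the three lemmas below is new. Our contributions are the counterexample and the use of these lemmas to repair (6).

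## Appendix B: Proofs

### B.1 Three Entropy Inequalities

**Lemma 5 (Tilting).** *Let $F$ be bounded and let $\rho\propto e^Fp$. For every law $P$,*

$$
\mathbb E_pF-\mathbb E_PF+\mathrm{KL}(P\|p)\le\mathrm{KL}(P\|\rho).
$$

*Proof.* We have $\mathrm{KL}(P\|\rho)=\mathrm{KL}(P\|p)-\mathbb E_PF+\log\mathbb E_pe^F$. By Jensen's inequality, $\log\mathbb E_pe^F\ge\mathbb E_pF$. ∎

**Lemma 6 (Replacing Agents).** *Suppose changing one argument of a measurable $F:\mathcal X^N\to\mathbb R$ changes its value by at most $c/N$. For laws $p,q$ on $\mathcal X$ and $P$ on $\mathcal X^N$,*

$$
|\mathbb E_{q^{\otimes N}}F-\mathbb E_{p^{\otimes N}}F|\le c\,\mathrm{TV}(p,q),\qquad
|\mathbb E_PF-\mathbb E_{p^{\otimes N}}F|\le c\sqrt{\frac{\mathrm{KL}(P\|p^{\otimes N})}{2N}} .
$$

*Proof.* Let $F_i$ be $F$ with its last $N-i$ arguments integrated against $p$. Let $P_i$ be the conditional law under $P$ of coordinate $i$ given the earlier ones. Each $F_i$ oscillates by at most $c/N$ in its last argument. Telescoping gives

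$$
|\mathbb E_PF-\mathbb E_{p^{\otimes N}}F|
=\Big|\sum_i\mathbb E_P\!\int F_i(x_{<i},y)\,(P_i-p)(dy)\Big|
\le\frac cN\sum_i\mathbb E_P\mathrm{TV}(P_i,p).
$$

Taking $P=q^{\otimes N}$ proves the first bound. For the second, use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, Jensen's inequality and the chain rule $\sum_i\mathbb E_P\mathrm{KL}(P_i\|p)=\mathrm{KL}(P\|p^{\otimes N})$. ∎

**Lemma 7 (Sampling).** *Under B3, one planner call satisfies $\mathrm{KL}(\hat P\|\rho)\le N\mathcal E$.*

*Proof.* Consider two non-explosive SDEs with the same positive continuous coefficient $\sigma_t$ and continuous, locally Lipschitz drifts $b,b'$. The relative entropy of their terminal laws is at most that of their initial laws plus

$$
\frac12\int\sigma_t^{-2}\,\mathbb E\|b-b'\|^2dt,
$$

with the expectation under the first SDE. This is Girsanov's theorem [11, §3.5], applied up to the exit from a ball and followed by lower semicontinuity of relative entropy.

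The entropy of the sampler relative to $q_t^k$ starts at zero. On $I_k$ it therefore grows by at most $\frac{N_k}2\int_{I_k}\sigma_t^2e(t)\,dt$. Branching and read-out apply the same kernel to both laws, so they cannot increase it. Summing over $k$ gives $N\mathcal E$. ∎

### B.2 Proof of Theorem 2

Write $\overline W(\nu)=\mathbb E_{\nu^{\otimes N}}W$.

**Step 1: From the Optimum to the Data.** Changing one trajectory changes that agent's reward by at most $2r_{\max}$ per step. It changes each other agent's reward by at most $L/N$. Hence Lemma 6 applies to $W$ with $c=\Lambda$, and

$$
\overline W(\nu^*)-\overline W(\nu_\beta)\le\Lambda\epsilon_{\rm off}.
$$

Now let $(P,\nu)$ be either pair in B2. Fix any state law $\mu^\circ$ and split

$$
r(s,a,\mu)=r(s,a,\mu^\circ)+d(s,a,\mu).
$$

The first summand contributes the same welfare under $P$ and $\nu^{\otimes N}$, because their marginals agree. The second satisfies B1 with $r_{\max}$ replaced by $L$. Lemma 6 applies to its welfare with $c=3L\Gamma$, so

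$$
|\mathbb E_PW-\overline W(\nu)|\le3L\Gamma\sqrt{\chi/(2N)}.
$$

Combining these bounds gives

$$
J(\pi^*)\le\overline W(\nu_\beta)+\Delta,\qquad J(\pi^*)\le J(\pi_\beta)+\Delta. \tag{7}
$$

**Step 2: Planned Welfare.** Put $D=\overline W(\nu_\beta)-\hat J$. If $D\le0$, part (i) follows from (7). Otherwise, Lemma 5 with $F=NW/\alpha$ and Lemma 7 give

$$
\frac D\alpha+\frac1N\mathrm{KL}(\hat P\|\nu_\beta^{\otimes N})\le\mathcal E .
$$

Both summands are nonnegative. The first gives $D\le\alpha\mathcal E$ when $\alpha<\infty$. The second gives $D\le\Lambda\sqrt{\mathcal E/2}$ by Lemma 6. With (7), this proves (i).

**Step 3: Executed Welfare.** Let $V_h(x)=\int Q_h(x,a)\,\pi_\beta^N(da\mid x)$ and $V_H=0$. By definition, $Q_h$ is the current per-capita reward plus $\gamma$ times the expected next value $V_{h+1}$. Telescoping along an episode of $\hat\pi$ gives

$$
J(\pi_\beta)-J(\hat\pi)=\sum_{h<H}\gamma^h\,\mathbb E_{\hat\pi}\big[V_h(x_h)-Q_h(x_h,a_h)\big].
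$$

Condition on $x_h=x$ and apply Lemma 5 with $F=NQ_h(x,\cdot)/\alpha$. The conditional mean of the bracket is at most

$$
\frac\alpha N\,\mathrm{KL}\big(\hat\pi_h(\cdot\mid x)\,\|\,\rho_h(\cdot\mid x)\big).
$$

Passing from plans to first actions cannot increase relative entropy. By Lemma 7, the last display is therefore at most $\alpha$ times the level-weighted error of that call. Summing gives $J(\pi_\beta)-J(\hat\pi)\le\alpha\Gamma\mathcal E$, and (7) proves (ii). ∎

### B.3 Proofs of Corollaries 3 and 4

**Corollary 3.** Since $\Gamma\le H$ and $c_0\ge0$, we have $\Delta\le(c)+(d)$. Put $B=2r_{\max}/(1-\gamma)$. Every welfare gap is at most $B$.

Set $A=\alpha$ in the planned case and $A=\alpha\Gamma$ in the executed case. The respective temperature conditions give $A\le B/2$. By Theorem 2 and (2), the gap minus $\Delta$ is at most

$$
\min\{A\mathcal E,B\}\le\sqrt{AB\mathcal E}\le B\sqrt{C_\sigma\epsilon/2}=(a).
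$$

The remaining assertions follow from the bound $\Lambda\sqrt{\mathcal E/2}$ in Theorem 2(i). ∎

**Corollary 4.** The score of the noised law $\nu_\beta^{\otimes N}$ is $\nabla\log\zeta_t$ in each particle. It differs from (3) by at most $G/\alpha$. By Minkowski's inequality, the root mean square error against it is at most $\sqrt\epsilon+G/\alpha$. Apply Theorem 2(i) with the untilted target. ∎

### B.4 Proof of Theorem 1

The reward will combine a congestion cost, which the behavior policy minimizes, with a zero-sum transfer that tempts each agent to move right.

**Step 1: The MDP.** States and actions are real, $H=2$, and every agent starts at $0$. Set

$$
P(\cdot\mid s,a,\mu)=\mathcal N(a,\tfrac12),\qquad
\pi_\beta(\cdot\mid s,\mu)=\mathcal N(0,\tfrac12).
$$

Let $\Phi$ be the standard normal distribution function. With $\pi$ denoting the circle constant in the next display only, define

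$$
z(x)=e^{\mathrm i\pi\Phi(x)},\qquad u=-\operatorname{Re}z,\qquad
\varphi=\Big(u,\ \frac{z^4-z^2}2\Big)\in\mathbb R\times\mathbb C .
$$

The function $u$ is odd and $u'>0$. Since $|z^4-z^2|/2=|\operatorname{Im}z|$, we have $|\varphi|=1$. If $X$ is standard normal, then $z(X)$ is uniform on the upper half circle. Thus $u(X)$, $z(X)^2$ and $z(X)^4$ have mean zero, and $\mathbb E\varphi(X)=0$.

Take the reward

$$
r(s,a,\mu)=u(s)-\int u\,d\mu-\Big|\int\varphi\,d\mu\Big|^2 .
$$

The first two terms cancel when averaged over agents. Therefore

$$
W=-1-\gamma|m|^2,\qquad m=\frac1N\sum_i\varphi(s_1^i). \tag{8}
$$

**Step 2: The Behavior Policy Is Optimal.** Under any common policy the states $s_1^i$ are i.i.d., so

$$
\mathbb E|m|^2=\frac1N+\Big(1-\frac1N\Big)|\mathbb E\varphi(s_1)|^2\ge\frac1N .
$$

Under $\pi_\beta$ we have $s_1\sim\mathcal N(0,1)$, and equality holds. We may thus take $\pi^*=\pi_\beta$ for every $N$. This gives $\epsilon_{\rm off}=0$ and $J(\pi^*)=-1-\gamma/N$.

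For an arbitrary joint law of the $s_1^i$, put $\delta=\frac1N\sum_i\mathbb Eu(s_1^i)$. Jensen's inequality gives $\mathbb E|m|^2\ge\delta^2$. By (8), the welfare gap is at least $\gamma(\delta^2-1/N)$. It remains to show that the planner's $\delta$ is positive and independent of $N$.

**Step 3: Guidance Moves Every Agent Right.** Use $f_t(\tau)=-\tau$, $\sigma_t=\sqrt2$, a standard Gaussian start and any fixed schedule with $0<t_{\min}<T$. Let $\mathbf s_\theta$ equal (3), with no interaction term and no further guidance. All score errors are then zero. The gradient $\nabla_\tau R$ does not depend on which flow $\mu$ is frozen.

Under $\zeta_t$, the pair $(a_0,s_1)$ is independent of the other coordinates. It is centered Gaussian with covariance

$$
\Sigma_t=e^{-2t}\begin{pmatrix}1/2&1/2\\1/2&1\end{pmatrix}+(1-e^{-2t})I .
$$

In elapsed time $v=T-t$, this pair of the sampler solves

$$
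dY=\Big[A_vY+\frac{2\gamma}\alpha u'(Y_2)\,\mathbf e_2\Big]dv+\sqrt2\,dB_v,\qquad
A_v=I-2\Sigma_{T-v}^{-1}.
$$

Inpainting $s_0$ does not affect this equation. With no interaction term, the branching rule of [14, Appendix G] keeps each parent and forms its children by adding independent centered Gaussian noise.

Follow one output trajectory back through its ancestors. Let $Y^\circ$ use the same initial value and all the same noises, but omit the $u'$ term. Then $Y^\circ$ is centered Gaussian. The noises cancel in the difference, so

$$
Y_v-Y_v^\circ=\frac{2\gamma}\alpha\int_0^vU(v,w)\,\mathbf e_2\,u'(Y_{w,2})\,dw, \tag{9}
$$

where $U$ is the fundamental matrix of $A$.

The off-diagonal entries of $\Sigma_t$ are positive, and hence so are those of $A_v$. For large $\lambda$, every entry of $A_v+\lambda I$ is positive throughout the interval. The Picard series for $e^{\lambda(v-w)}U(v,w)$ then shows that $U(v,w)$ has positive entries when $w<v$. By (9), both coordinates of the output strictly exceed those of $Y^\circ$.

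The planned next state is $Y_2$. The executed next state is $Y_1+\xi$, with independent $\xi\sim\mathcal N(0,\frac12)$. Each strictly exceeds a symmetric random variable. Since $u$ is odd and strictly increasing, $\mathbb Eu(s_1)>0$ in both cases.

The law of an output depends only on the set of branchings at which its lineage received noise. The proportions of these $2^K$ types do not depend on $N$. Hence $\delta>0$ is independent of $N$.

**Step 4: Exact Individual Tilting.** Suppose instead that each plan has law proportional to $e^{\gamma u(s_1)/\alpha}\nu_\beta$. Two strictly increasing bounded functions of a nondegenerate variable have positive covariance.

For the planned state, apply this to $u$ and $e^{\gamma u/\alpha}$ under $\mathcal N(0,1)$. For the executed state, apply it to $\mathbb E_\xi u(a+\xi)$ and $\mathbb E_\xi e^{\gamma u(a+\xi)/\alpha}$ under $a\sim\mathcal N(0,\frac12)$. In each case the first function has mean zero and the second is proportional to the tilting density. Thus $\delta>0$ again. Take the smallest of the four values of $\delta$.

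**Step 5: The Assumptions.**

- **A1 and A2.** We have $|r|\le3$. The functions $u$, $u'$ and $\varphi$ are bounded and Lipschitz. So $r$ is Lipschitz in $s$, and in $\mu$ for $\mathcal W_1$, $\mathcal W_2$ and TV. The transition is $1$-Lipschitz in $\mathcal W_2$. The drift and score network are Lipschitz for $t\ge t_{\min}$.
- **A3.** The law $\nu_\beta$ and its noised versions are Gaussian with covariance at most $2I$, so they satisfy a uniform log-Sobolev inequality. Bounded tilts preserve this property, with a changed constant [6]. The guided laws also have it, being Lipschitz images of Gaussian noise.
- **A4 and A5.** The particles of [14, Definition 3.1] are i.i.d. here, so the relative entropy in A5 is zero. The same is true of the behavior episodes and, when $K=0$, of the sampler's own particles.
- **A6.** The exact reverse drift is linear, with a matrix bounded on $[t_{\min},T]$. Take $c_0=2L_{\rm eff}$.

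None of these constants depends on $N$. ∎

**Remark.** Differentiating an agent's return through its own atom of $\bar\mu$ changes (3) by only $O(1/N)$. The right side of (6) still tends to zero under that reading.

Step 3 also works with $K=0$, $t_{\min}=0$, a start from $\zeta_T$, and the constant coordinate $s_0$ left unnoised. Then B1–B3 hold for $\rho=\nu_\beta^{\otimes N}$, with $\epsilon=\Delta=0$, while the gap is positive for large $N$. This shows that the guidance term in Corollary 4 cannot be deleted.
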